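# Second-Order Bayesian Formal Synthesis of Unknown Systems via Posterior Simulation Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data-driven controller synthesis for nonlinear stochastic systems that are linear in their unknown parameters, with known nondegenerate Gaussian noise and a Gaussian posterior. Schön, van Huijgevoort, Haesaert and Soudjani bound the posterior probability of satisfying a co-safe temporal specification by making the controller robust over a credible set. With $N$ sufficiently exciting samples, this costs a penalty of order $N^{-1/2}$ per time step and a confidence factor $1-\alpha$. We prove that the same synthesis procedure is sound with a penalty of order $1/N$ and no confidence factor. Our main inequality holds for every feedback controller. If the posterior variance of the drift, in noise units, sums to at most $t$ before an event is decided, then nominal probability $p$ implies posterior probability at least $\chi_n(e^{-t}\chi_n^{-1}(p))$. Here $n$ is the state dimension and $\chi_n$ is the chi-squared distribution function. The factor $e^{-t}$ is optimal, and so is the constant in the resulting additive error $\kappa_nt\le t\sqrt{n/4\pi}$. In contrast, there are systems on which every worst-case bound over a credible set loses order $\sqrt t$ for $t\le1$. Our guarantees average over the posterior and do not hold for each parameter separately.

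## I. Introduction

A formal guarantee for a learned model is useful only if it can be transferred to the system that produced the data. The price of this transfer determines how many experiments are needed before a controller can be certified. We consider the following problem.

> **Problem 1:** From $N$ observed transitions, design a controller and certify a lower bound on the posterior probability that it satisfies a temporal specification, losing as little as possible relative to the identified model.

Schön et al. [1] address this problem for systems that are linear in the parameters, with known Gaussian noise and a Gaussian prior. They relate the identified model to every model in a credible set by a sub-simulation relation [1, Thm. 5]. Robust dynamic programming then subtracts a penalty $\delta$ at each step, and the result is multiplied by the confidence $1-\alpha$ [1, Thm. 4]. For bounded features and sufficiently exciting data, $\delta$ has order $N^{-1/2}$. Keeping the total penalty over $T$ steps below $\eta$ therefore takes order $T^2/\eta^2$ samples.

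The quantity being certified is an average over the posterior, in which first-order parameter errors cancel. The difficulty is to bound what remains. The same error acts at every step, and feedback makes the regressors depend on it. Working in the same model class, we obtain the following results.

- **(a) A sharp comparison of nominal and posterior probabilities** (Theorem 1(a)). For a $T$-step specification, bounded features and sufficiently exciting data, order $T/\eta$ samples suffice for loss $\eta$.
- **(b) A smaller penalty for unbounded horizons** (Theorems 1(b) and 2). The penalty of [1] can be replaced by one of order $1/N$ under the same excitation condition, and the factor $1-\alpha$ can be deleted. For $\alpha\le0.2$ the new certificate is at least that of [1] for every dataset.
- **(c) Near-optimality** (Theorem 3). In the setting of (a), a nominally optimal controller is within $O(T/N)$ of the best posterior satisfaction probability, even among controllers that learn online.
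- **(d) Converse results** (Theorem 4). The constants in (a) are optimal, and no worst-case bound over a credible set attains this rate.

### A. Paper structure

Sec. II fixes the setting and Sec. III describes the posterior. Sec. IV defines posterior sub-simulation relations and shows how they certify refined controllers. Sec. V states the main results. The case studies in Sec. VI prove their optimality, and Sec. VII concludes. Theorem 1 is proved in the Appendix.

### B. Related work

The relations of [1], [2] build on the robust dynamic programming of [3]. Recent work treats alternating simulations for uncertain systems [4] and asymptotic optimality of uncertain-MDP abstractions [5]. For a broader, nonparametric model class, [6] obtains errors that are linear in the horizon and decay as $N^{-1/(3+n)}$. Bayes-adaptive learning for temporal specifications is studied in [7].

For a fixed parameter, adaptive composition of Gaussian shifts [8], [9] gives errors that grow as the square root of the horizon. Applied over a credible set, it yields a loss of order $\sqrt{T/N}$. Theorem 4(c) shows that this is the limit of that approach. Our quantile inequality is a second-order counterpart of those results, and we borrow their view of bounding a whole trade-off curve.

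Second-order effects are known in other settings. Bias approximations for fixed policies in finite MDPs appear in [10]. For independent Gaussian samples, the scale $\sqrt n\,T/N$ appears in sample amplification [11]. The closest nonasymptotic tools are the variational bound for Bayesian reinforcement learning [12] and the log-determinant bound for Gaussian prediction [13]. In our notation they give the certificate $e^{-nt/2}p$, and our penalty $\delta_1$ is a short consequence of the determinant bound. Theorem 1(a) dominates $e^{-nt/2}p$, replaces $n$ by order $\sqrt n$ in the additive error, and has a loss that vanishes as $p\to1$. To our knowledge, this inequality and the penalty $\delta_2$ are new.

The proofs adapt four classical devices: convex comparison of diffusions [14], additivity of squared Bessel processes [15], interpolation along the heat flow [16], and normalization by an increasing process [17].

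## II. Preliminaries and Problem Statement

### A. Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The standard normal distribution function is $\mathrm{cdf}$. Throughout, $\xi\sim\mathcal N(0,I_n)$, and $\chi_n$ is the distribution function of $|\xi|^2$. For $t\ge0$ define

$$
B_t(p):=\chi_n\big(e^{-t}\chi_n^{-1}(p)\big),\qquad 
\kappa_n:=n\chi_n'(n)=\frac{(n/2)^{n/2}e^{-n/2}}{\Gamma(n/2)},
$$

with $B_t(0)=0$ and $B_t(1)=1$. Stirling's bounds give

$$
0.23\sqrt n\le e^{-1/(6n)}\sqrt{n/4\pi}\le\kappa_n\le\sqrt{n/4\pi}.
$$

For integrable random variables, $X\le_{\rm cx}Y$ means that $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for all convex Lipschitz $\varphi$. All maps are assumed Borel measurable.

### B. Uncertain systems and controllers

We consider

$$
\mathbf M(\theta):\quad x_{k+1}=\theta^\top f(x_k,u_k)+w_k,\qquad y_k=h(x_k),\tag{1}
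$$

with $x_k\in\mathbb R^n$, a fixed initial state, and unknown $\theta\in\mathbb R^{m\times n}$. The maps $f,h$ are known. The noise is i.i.d. $\mathcal N(0,\Sigma)$ with known $\Sigma\succ0$. No continuity or stability is assumed.

A *controller* sets $u_k=\mathbf C_k(\omega,x_0,\dots,x_k)$, where $\omega$ is an independent random seed. It may depend on the data. This covers randomization, unlimited memory and online learning. It also covers feedback through a known noisy sensor, whose noise can be placed in $\omega$. We put $\mathcal F_k=\sigma(\omega,x_0,\dots,x_k)$.

### C. Temporal logic specifications

A syntactically co-safe LTL (scLTL) formula $\psi$ over labeled outputs is represented by a deterministic finite automaton (DFA), with locations $Q$, initial location $q_{\rm in}$ and accepting set $F$. A trajectory satisfies $\psi$ exactly when the DFA reaches $F$. We denote by $\mathrm{next}_\varepsilon(q,y)$ the set of successors of $q$ under outputs within distance $\varepsilon$ of $y$.

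### D. Problem statement

The data $\mathcal D$ consist of $N$ transitions of $\mathbf M(\theta^*)$. As in [1, Thm. 4], we seek a controller and a lower bound on

$$
\mathbb P(\mathbf C\times\mathbf M(\theta^*)\vDash\psi\mid\mathcal D)=\int\mathbb P(\mathbf C\times\mathbf M(\theta)\vDash\psi)\,p(d\theta\mid\mathcal D).\tag{2}
$$

## III. System Identification via Bayesian Linear Regression

Stack the columns of $\theta$ into $\bar\theta\in\mathbb R^d$, where $d=nm$. Let $\Phi\in\mathbb R^{N\times m}$ have the sampled feature vectors as rows. A Gaussian prior with covariance $\Sigma_0$ gives a posterior $\mathcal N(\mu_N,\Sigma_N)$ with

$$
\Sigma_N^{-1}=\Sigma_0^{-1}+\Sigma^{-1}\otimes\Phi^\top\Phi.\tag{3}
$$

Our theorems use only that the posterior is Gaussian. In particular, $\Sigma_N$ may be singular when some coefficients are known. Let $\hat\theta$ be the posterior mean and $\widehat{\mathbf M}=\mathbf M(\hat\theta)$ the *nominal model*. Define

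$$
A(x,u):=\Sigma^{-1/2}\big(I_n\otimes f(x,u)^\top\big)\Sigma_N^{1/2},\qquad v(x,u):=\|A(x,u)\|^2.
$$

Thus $v$ is the largest posterior variance of the drift in noise units. It satisfies

$$
v\le\|\Sigma^{-1}\|\,\|\Sigma_N\|\,|f|^2.\tag{4}
$$

We call the data *sufficiently exciting* if $\Phi^\top\Phi\succeq\lambda_0NI_m$ for a fixed $\lambda_0>0$. Then (3) gives $\Sigma_N\preceq\Sigma\otimes(\Phi^\top\Phi)^{-1}$, so

$$
v\le f^\top(\Phi^\top\Phi)^{-1}f\le\frac{|f|^2}{\lambda_0N}.\tag{5}
$$

Fix a controller. Let $\mathbb P_z$ be the closed-loop law for $\bar\theta=\mu_N+\Sigma_N^{1/2}z$. The *nominal law* and the *posterior law* are

$$
\hat{\mathbb P}:=\mathbb P_0,\qquad \bar{\mathbb P}:=\int\mathbb P_z\,\mathcal N(dz\mid0,I_d).
$$

The probability (2) is $\bar{\mathbb P}(\psi)$. Along a trajectory we write

$$
A_k=A(x_k,u_k),\qquad v_k=\|A_k\|^2,\qquad t_k=\sum_{j<k}v_j .
$$

Note that $A_k$ and $t_{k+1}$ are $\mathcal F_k$-measurable.

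## IV. Control Refinement via Posterior Sub-Simulation Relations

### A. Posterior sub-simulation relations

The posterior law is generally not Markov, so we compare stopped trajectories instead of single transitions.

**Definition 1 (Posterior SSR):** Let $\delta(x,u)\ge0$. The nominal model is in a *posterior $\delta$-sub-simulation relation* (posterior $\delta$-SSR) with the unknown system if, for every controller, every bounded stopping time $\tau$ and every $E\in\mathcal F_\tau$,

$$
\bar{\mathbb P}(E)\ge\hat{\mathbb P}(E)-\hat{\mathbb E}\sum_{k<\tau}\delta(x_k,u_k).\tag{6}
$$

The right-hand side involves only the nominal law, which makes it suitable for dynamic programming.

### B. Temporal logic control

In practice, $\widehat{\mathbf M}$ is further reduced or discretized to a model $\widetilde{\mathbf M}$ with kernel $\tilde K$ and output map $\tilde h$. Suppose these two known models are in an $(\varepsilon,\tilde\delta)$-SSR with a valid refinement in the sense of [1]. This provides a relation $\mathcal R$, an interface generating $u$ from $(\tilde x,x,\tilde u)$, and a state mapping generating $\tilde x^+$ from $(\tilde x,x,x^+,\tilde u)$, with two properties:

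1. The initial states are related, and related states have $\varepsilon$-close outputs.
2. From a related pair and under the nominal dynamics, the law of $(\tilde x^+,x^+)$ dominates a measure on $\mathcal R$ of mass at least $1-\tilde\delta$ whose first marginal is at most $\tilde K(\cdot\mid\tilde x,\tilde u)$.

The choice $\widetilde{\mathbf M}=\widehat{\mathbf M}$ with $\varepsilon=\tilde\delta=0$ is allowed.

Let $\delta^+(\tilde x,\tilde u)$ bound $\delta(x,u)$ over related states $x$ and refined inputs $u$. For a policy $\tilde u=\pi(\tilde x,q)$, start from $V_0=0$ and iterate the robust operator of [1], [3]:

$$
\begin{aligned}
V_l^\varepsilon(\tilde x,q)&:=\min_{q^+\in\mathrm{next}_\varepsilon(q,\tilde h(\tilde x))}\max\{\mathbf 1_F(q^+),V_l(\tilde x,q^+)\},\\
V_{l+1}(\tilde x,q)&:=\Big(\int V_l^\varepsilon(\tilde x^+,q)\,\tilde K(d\tilde x^+\mid\tilde x,\tilde u)-\tilde\delta-\delta^+\Big)_+ .
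\end{aligned}\tag{7}
$$

The iterates increase. Put $\mathcal S^\pi(\delta):=\lim_lV_l^\varepsilon(\tilde x_0,q_{\rm in})$. The *refined controller* $\mathbf C$ runs $\pi$, the interface, the state mapping and the DFA on the observed states.

**Proposition 1 (Soundness):** If a posterior $\delta$-SSR holds, then the refined controller satisfies $\bar{\mathbb P}(\psi)\ge\mathcal S^\pi(\delta)$.

*Proof:* Fix $T$, and let $q_k$ be the location after reading $y_0,\dots,y_k$. Set $\zeta_k=1$ if the DFA has accepted by time $k$. Otherwise set

$$
\zeta_k=V_{T-k}(\tilde x_k,q_k)\,\mathbf 1_{\mathcal R}(\tilde x_k,x_k).
$$

Let $\tau$ be the first time at which the DFA accepts or $\zeta_k=0$. Since $V_0=0$, we have $\tau\le T$. Moreover $\zeta_\tau=\mathbf 1_E$, where $E$ is acceptance at time $\tau$.

For $k<\tau$ the states are related and the truncation in (7) is inactive. By properties 1 and 2, the nominal expectation of $\zeta_{k+1}$ given $(\tilde x_j,x_j)_{j\le k}$ is at least

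$$
\int V^\varepsilon_{T-k-1}(\tilde x^+,q_k)\,\tilde K(d\tilde x^+\mid\tilde x_k,\tilde u_k)-\tilde\delta=\zeta_k+\delta^+(\tilde x_k,\tilde u_k).
$$

Summing up to $\tau$ and using (6),

$$
\zeta_0\le\hat{\mathbb P}(E)-\hat{\mathbb E}\sum_{k<\tau}\delta(x_k,u_k)\le\bar{\mathbb P}(E)\le\bar{\mathbb P}(\psi).
$$

Finally, $\zeta_0\ge V_T^\varepsilon(\tilde x_0,q_{\rm in})$. Let $T\to\infty$. ∎

## V. Simulation Relations for Nonlinear Systems

**Theorem 1 (Second-order simulation):** Consider system (1) with a Gaussian posterior.

**(a)** Fix any controller and $t>0$. Let $\tau$ be a bounded stopping time with $t_\tau\le t$ almost surely. Then every $E\in\mathcal F_\tau$ satisfies

$$
\bar{\mathbb P}(E)\ge B_t\big(\hat{\mathbb P}(E)\big)\tag{8}
$$

and

$$
|\bar{\mathbb P}(E)-\hat{\mathbb P}(E)|\le\kappa_nt.\tag{9}
$$

**(b)** Without any bound on $v$, a posterior $\delta$-SSR holds for each of

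$$
\delta_1:=1-(1+v)^{-n/2}\le\tfrac n2v,\qquad\delta_2:=\sqrt{n+1}\;v.
$$

The proof is in the Appendix. The number of parameters enters only through $v$. For $n=2$, (8) says that a nominal failure probability $\rho$ gives a posterior failure probability of at most $\rho^{\exp(-t)}$. For small $v$, the penalty $\delta_2$ is the smaller of the two when $n\ge5$.

For comparison, the penalty in [1, Thm. 5] is

$$
\delta_{\rm cred}=1-2\,\mathrm{cdf}\big(-\tfrac12\sqrt r\,|f|\big),\qquad r=\|\Sigma^{-1}\|\,\|\Sigma_N\|\,n\,\chi_n^{-1}(1-\alpha),
$$

and the certificate in [1, Thm. 4] is $(1-\alpha)\mathcal S^\pi(\delta_{\rm cred})$.

**Theorem 2 (Lower bound on satisfaction probability):** Under the assumptions of Theorem 1 and Sec. IV-B, for every scLTL formula and every policy $\pi$,

$$
\mathbb P(\mathbf C\times\mathbf M(\theta^*)\vDash\psi\mid\mathcal D)\ge\max\{\mathcal S^\pi(\delta_1),\mathcal S^\pi(\delta_2)\}.
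$$

If $\alpha\le0.2$, then $\delta_1\le\delta_{\rm cred}$ pointwise. Hence $\mathcal S^\pi(\delta_1)\ge\mathcal S^\pi(\delta_{\rm cred})$ when the bounds $\delta^+$ are chosen in the same order.

*Proof:* The first claim combines Theorem 1(b) and Proposition 1.

For the second, put $c=\chi_n^{-1}(1-\alpha)$ and $a=\frac12\sqrt r|f|$. By (4), $a\ge\frac12\sqrt{ncv}$. The $0.8$-quantiles for $n=1,2,3$ exceed $1.64$, $3.21$ and $4.64$, and they increase with $n$. Hence $c\ge4$ or $c\ge\pi n/2$.

- If $c\ge4$, then $2\,\mathrm{cdf}(-a)\le e^{-a^2/2}\le e^{-nv/2}$.
- If $c\ge\pi n/2$, log-concavity gives $2\,\mathrm{cdf}(-a)\le e^{-a\sqrt{2/\pi}}\le e^{-n\sqrt v/2}$.

Both bounds are at most $(1+v)^{-n/2}$, because $\log(1+v)\le\min\{v,\sqrt v\}$. The last claim follows from monotonicity of (7). ∎

**Theorem 3 (Bounded horizons and near-optimality):** Consider (1) with a Gaussian posterior. Suppose that under every controller, within $T$ steps, the DFA accepts or enters a location from which it cannot accept. Suppose also that $v\le\bar v$ until then. Every controller satisfies

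$$
\bar{\mathbb P}(\psi)\ge B_{T\bar v}\big(\hat{\mathbb P}(\psi)\big),\qquad|\bar{\mathbb P}(\psi)-\hat{\mathbb P}(\psi)|\le\kappa_nT\bar v.
$$

A controller that is $\eta$-optimal for $\widehat{\mathbf M}$ is within $\eta+2\kappa_nT\bar v$ of the supremum of (2) over all controllers.

*Proof:* Apply Theorem 1(a) at the decision time. For the last claim, apply (9) to the given controller and to an arbitrary competitor. ∎

The bound on $v$ holds, for example, if leaving a set on which $f$ is bounded counts as failure, as in the computations of [1]. By (5), the error is then at most $\eta$ once

$$
N\ge\frac{\kappa_n\sup|f|^2}{\lambda_0}\cdot\frac T\eta .
$$

**Remark 1 (Unbounded horizons):** Let $E_t$ be the event that the DFA accepts at some time $k$ with $t_k\le t$. Apply (8) at $\tau=T\wedge\inf\{k:t_{k+1}>t\}$ and let $T\to\infty$. This gives $\bar{\mathbb P}(\psi)\ge\sup_{t>0}B_t(\hat{\mathbb P}(E_t))$ for every scLTL formula, with no bound on the horizon or on $f$.

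## VI. Case Studies

Three systems that can be solved exactly establish the following converse.

**Theorem 4 (Optimality):** Fix $n\ge1$ and $t>0$.

**(a)** For every $p\in(0,1)$ there are a system and a bounded-horizon scLTL formula with $t_\tau=t$, nominal probability $p$ and posterior probability $\chi_n(\chi_n^{-1}(p)/(1+t))$. Consequently, $\kappa_n$ is the smallest constant for which (9) holds for all $t$. A posterior SSR with $\delta=cv$ for all systems requires $c\ge\kappa_n$, so $\delta_2$ is optimal up to an absolute factor.

**(b)** If $e^{-t}$ is replaced by any larger number, (8) fails for some system and some scLTL formula.

**(c)** For $t\le1$ there are a system and an scLTL formula with $t_\tau=t$ and $\bar{\mathbb P}(\psi)=\hat{\mathbb P}(\psi)=\frac12$ such that, for every $\alpha\in(0,1)$ and every set $\Theta$ of posterior mass at least $1-\alpha$,

$$
(1-\alpha)\inf_{\theta\in\Theta}\mathbb P(\mathbf M(\theta)\vDash\psi)\le\tfrac12-\tfrac18\sqrt t.
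$$

**(d)** For every $T=2k+1\ge3$ and $v>0$ there is a system with $v(x,u)\equiv v$ whose posterior law over $T$ steps has total variation distance at least

$$
\frac1{4\pi}\cdot\frac{kv}{1+(k+1)v}
$$

from every Markov chain on the same state space.

In all three examples, $\Sigma=I_n$, $x_0=0$, $h(x)=x$, and the unknown coefficients have posterior mean zero.

### A. Integrator with unknown drift

Let $x_{k+1}=x_k+b+w_k$ with posterior $b\sim\mathcal N(0,(t/T)I_n)$. Then $x_T$ has nominal law $\mathcal N(0,TI_n)$ and posterior law $\mathcal N(0,T(1+t)I_n)$.

*Proof of (a):* Take the specification $|x_T|^2\le T\chi_n^{-1}(p)$, which is written with $T$ next operators. It has the stated probabilities. For $p=\chi_n(n)$ their difference is

$$
\chi_n(n)-\chi_n\big(n/(1+t)\big)=\kappa_nt+O(t^2).
$$

Let $t\to0$ in (9), and in (6) with $\tau=T$. ∎

*Proof of (c):* Require the first coordinate of $x_T$ to be nonnegative. Given $b$, this has probability $\mathrm{cdf}(\sqrt Tb_1)$. Put $a=\mathrm{cdf}^{-1}(1-\alpha)$. The mass condition forces $\inf_\Theta b_1\le-a\sqrt{t/T}$, so the certificate is at most $\mathrm{cdf}(a)\,\mathrm{cdf}(-a\sqrt t)$.

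- For $\alpha\le\frac14$, convexity of $\mathrm{cdf}$ on $(-\infty,0]$ bounds this by $\frac12-\frac14\sqrt t$.
- For $\frac14\le\alpha\le\frac12$, it is at most $\frac38$.
- For $\alpha\ge\frac12$, it is at most $\mathrm{cdf}(a)\,\mathrm{cdf}(-a)\le\frac14$. ∎

### B. One unknown offset per input

*Proof of (b):* Let $x_{k+1}=b_{u_k}+w_k$ with inputs $\{1,\dots,T\}$ and independent posteriors $b_j\sim\mathcal N(0,(t/T)I_n)$. Apply $u_k=k+1$ and require $|x_k|\le\rho$ for $1\le k\le T$. As $\rho\to0$,

$$
\hat{\mathbb P}(\psi)\to0,\qquad\bar{\mathbb P}(\psi)/\hat{\mathbb P}(\psi)\to(1+t/T)^{-nT/2}.
$$

Also $\chi_n(c\chi_n^{-1}(p))/p\to c^{n/2}$ as $p\to0$. Validity of (8) with $c$ in place of $e^{-t}$ thus requires $c\le(1+t/T)^{-T}$ for every $T$. Hence $c\le e^{-t}$. ∎

### C. A constant unknown offset

*Proof of (d):* Let $x_{j+1}=b+w_j$ with $b\sim\mathcal N(0,vI_n)$. Average the first coordinates of $x_1,\dots,x_k$, and separately those of $x_{k+2},\dots,x_T$. Given $x_{k+1}$, the two averages are jointly Gaussian with correlation $\rho=kv/(1+(k+1)v)$. Let $g_-$ and $g_+$ be the signs of their deviations from their conditional means, regarded as fixed functions of the trajectory.

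For a trajectory law $\mathbb Q$, put $D(\mathbb Q)=\mathbb E_{\mathbb Q}\mathrm{Cov}_{\mathbb Q}(g_-,g_+\mid x_{k+1})$. This vanishes for Markov chains, whereas

$$
D(\bar{\mathbb P})=\tfrac2\pi\arcsin\rho\ge\tfrac2\pi\rho.
$$

Now $4D(\mathbb Q)$ is the difference of the two quantities

$$
\inf_{|g|\le2}\mathbb E_{\mathbb Q}\big(g_-\pm g_+-g(x_{k+1})\big)^2.
$$

The integrands lie in $[0,16]$, so $D$ is $8$-Lipschitz in total variation. The distance is therefore at least $\rho/(4\pi)$. ∎

### D. Size of the improvement

The package delivery example of [1] has $n=2$, $m=4$ and $\alpha=0.1$. The table evaluates the formulas at the representative value $v=m/N$, which is the average of $f^\top(\Phi^\top\Phi)^{-1}f$ over the data. It is not a rerun of that experiment.

| $N$ | $\delta_{\rm cred}$ is at least | $\delta_1$ | Bound (8) for $T=20$, nominal probability $0.99$ |
|---|---|---|---|
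| $10^3$ | $7.6\cdot10^{-2}$ | $4.0\cdot10^{-3}$ | $0.9857$ |
| $10^4$ | $2.4\cdot10^{-2}$ | $4.0\cdot10^{-4}$ | $0.9896$ |
| $10^6$ | $2.4\cdot10^{-3}$ | $4.0\cdot10^{-6}$ | $0.98999$ |

The new penalty at $10^4$ samples is about a sixth of the old one at $10^6$ samples. The certificate of [1] also cannot exceed $1-\alpha=0.9$.

## VII. Discussion and Conclusions

For systems (1) with a Gaussian posterior, the cost of parametric uncertainty in (2) is governed by the posterior variance of the drift rather than its standard deviation. An existing implementation of (7) can use this by changing its penalty and omitting the confidence factor.

The results do not give a guarantee for each parameter in a credible set, and the example in Sec. VI-A shows that no such guarantee can have this rate. They also rely on the prior and on a known noise covariance. For unbounded horizons, the best constant $c$ in $\delta=cv$ lies between $\kappa_n$ and $\min\{n/2,\sqrt{n+1}\}$. Its exact value remains open.

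## Appendix

### A. A comparison lemma for adaptive regressors

The next lemma shows that, for a given variance budget, feedback cannot make the centered squared score more variable than a constant regressor does.

**Lemma 1:** Let $d\ge n$. For $k<T$, let $A_k\in\mathbb R^{n\times d}$ be $\mathcal F_k$-measurable. Let $\xi_k\sim\mathcal N(0,I_n)$ be $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. If $\sum_{k<T}\|A_k\|^2\le t$ almost surely, then

$$
Y:=\Big|\sum_{k<T}A_k^\top\xi_k\Big|^2-\sum_{k<T}\|A_k\|_F^2\ \le_{\rm cx}\ t\,(|\xi|^2-n).
$$

*Proof:*

*1) Noncentral chi-squared laws.* For $y,r\ge0$, let $X(y,r)$ have the law of $|b+\sqrt r\,\xi|^2$, where $|b|^2=y$. Its mean is $y+nr$. For $r>0$ we use the Poisson representation

$$
X(y,r)=r|\xi|^2+r\sum_{i=1}^{\Pi(y/2r)}J_i,
$$

where $\Pi$ is a unit-rate Poisson process, the $J_i$ are chi-squared with two degrees of freedom, and all of these are independent. As a process in $y$, it has independent, stationary, nonnegative increments. An increment over an interval of length $a$ has mean $a$. The same is trivially true for $r=0$. Conditional Jensen therefore gives

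$$
X(y',r)+y-y'\le_{\rm cx}X(y,r)\qquad(0\le y'\le y).\tag{10}
$$

Fix a convex Lipschitz $\varphi$ and put $U_r(y)=\mathbb E\varphi(X(y,r))$. The representation shows that $U_r$ is Lipschitz. It is also convex. Indeed, two consecutive increments $I_1,I_2\ge0$ over intervals of equal length satisfy

$$
\varphi(X+I_1+I_2)+\varphi(X)\ge\varphi(X+I_1)+\varphi(X+I_2),
$$

and taking expectations gives midpoint convexity. Finally, adding independent Gaussian vectors gives

$$
\mathbb E\,U_r(X(y,r'))=U_{r+r'}(y).\tag{11}
$$

*2) One step.* Put $v_k=\|A_k\|^2$, $t_k=\sum_{j<k}v_j$, $s_k=\sum_{j<k}A_j^\top\xi_j$ and

$$
Z_k:=|s_k|^2+\sum_{j<k}\big(nv_j-\|A_j\|_F^2\big)\ge|s_k|^2.
$$

Condition on $\mathcal F_k$. Take a singular value decomposition $A_k=ODW^\top$, where $O$ is orthogonal, $D$ is diagonal of size $n$, and $W^\top W=I_n$. Set $b=W^\top s_k$ and $\tilde\xi=O^\top\xi_k$. Then $|b|^2\le Z_k$. With an independent $\xi'\sim\mathcal N(0,I_n)$,

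$$
\begin{aligned}
Z_{k+1}&=Z_k-|b|^2+|b+D\tilde\xi|^2+\mathrm{tr}(v_kI_n-D^2)\\
&=Z_k-|b|^2+\mathbb E\Big[\big|b+D\tilde\xi+(v_kI_n-D^2)^{1/2}\xi'\big|^2\,\Big|\,\tilde\xi\Big].
\end{aligned}
$$

The vector added to $b$ in the last line has law $\mathcal N(0,v_kI_n)$. By conditional Jensen and (10),

$$
Z_{k+1}\le_{\rm cx}Z_k-|b|^2+X(|b|^2,v_k)\le_{\rm cx}X(Z_k,v_k).\tag{12}
$$

*3) Iteration.* Apply (12) to the convex function $U_{t-t_{k+1}}$, whose index is $\mathcal F_k$-measurable, and use (11). This shows that $U_{t-t_k}(Z_k)$ is a supermartingale. Since $Y+nt=Z_T+n(t-t_T)$, Jensen's inequality gives

$$
\mathbb E\varphi(Y+nt)\le\mathbb E\,U_{t-t_T}(Z_T)\le U_t(0)=\mathbb E\varphi(t|\xi|^2).\qquad∎
$$

### B. Proof of Theorem 1(a)

Define

$$
e_k=\Sigma^{-1/2}\big(x_{k+1}-\hat\theta^\top f(x_k,u_k)\big),\qquad s_k=\sum_{j<k}A_j^\top e_j,\qquad G_k=\sum_{j<k}A_j^\top A_j.
$$

Under $\mathbb P_z$, the vector $e_k-A_kz$ is standard normal and independent of $\mathcal F_k$. The controller is the same for all $z$, so on $\mathcal F_\tau$

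$$
\frac{d\mathbb P_z}{d\hat{\mathbb P}}=\exp\big(z^\top s_\tau-\tfrac12z^\top G_\tau z\big).\tag{13}
$$

These laws are equivalent, so we may assume $0<\hat{\mathbb P}(E)<1$.

*1) The Laplacian in the parameter.* Put $S(z)=\mathbb P_z(E)\in(0,1)$. Since $\|G_\tau\|\le t$, (13) gives $\hat{\mathbb E}e^{z^\top s_\tau}\le e^{t|z|^2/2}$. We may therefore differentiate under the expectation. With

$$
s^z:=s_\tau-G_\tau z=\sum_{k<\tau}A_k^\top(e_k-A_kz),
$$

we obtain

$$
\nabla S=\mathbb E_z[\mathbf 1_Es^z],\qquad\nabla^2S=\mathbb E_z\big[\mathbf 1_E\big(s^z(s^z)^\top-G_\tau\big)\big].
$$

Both are bounded uniformly in $z$, because $\mathbb E_z|s^z|^2=\mathbb E_z\mathrm{tr}\,G_\tau\le nt$. In particular,

$$
\Delta S(z)=\mathbb E_z[\mathbf 1_EY],\qquad Y=|s^z|^2-\mathrm{tr}\,G_\tau.
$$

Lemma 1, applied under $\mathbb P_z$ to the matrices $A_k\mathbf 1_{\{k<\tau\}}$, gives $Y\le_{\rm cx}t(|\xi|^2-n)$.

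*2) A differential inequality.* For $p=\chi_n(c)$ define $J(p):=c\,\chi_n'(c)$. The chi-squared density satisfies

$$
\big(c\,\chi_n'(c)\big)'=\tfrac12(n-c)\chi_n'(c).\tag{14}
$$

Hence $J'(p)=(n-c)/2$. So $J$ is concave, with maximum $\kappa_n$ at $c=n$.

Take $c=\chi_n^{-1}(S(z))$ and $a=t(c-n)$. Since $\mathbf 1_E(Y-a)\ge-(a-Y)_+$,

$$
\begin{aligned}
\Delta S(z)&\ge aS(z)-\mathbb E_z(a-Y)_+\\
&\ge t(c-n)\chi_n(c)-t\,\mathbb E(c-|\xi|^2)_+\\
&=t\int_0^c(y-n)\chi_n'(y)\,dy=-2tJ(S(z)).
\end{aligned}\tag{15}
$$

The second line uses the convex order, and the last equality uses (14).

*3) Interpolation.* Let $z\sim\mathcal N(0,I_d)$ and $p(\lambda)=\mathbb E\,S(\sqrt\lambda\,z)$. This function is continuous on $[0,1]$ with values in $(0,1)$. Its endpoints are $p(0)=\hat{\mathbb P}(E)$ and $p(1)=\bar{\mathbb P}(E)$. Gaussian integration by parts, (15) and concavity of $J$ give, for $\lambda>0$,

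$$
p'(\lambda)=\tfrac12\mathbb E\,\Delta S(\sqrt\lambda\,z)\ge-t\,\mathbb E\,J\big(S(\sqrt\lambda\,z)\big)\ge-tJ(p(\lambda)).\tag{16}
$$

The derivative of $\log\chi_n^{-1}(p)$ in $p$ is $1/J(p)$. Thus

$$
\frac d{d\lambda}\log\chi_n^{-1}(p(\lambda))\ge-t,
$$

and integration over $[0,1]$ proves (8). Inequality (16) also gives $p'\ge-\kappa_nt$. Applying this to $E$ and to its complement proves (9). ∎

### C. Proof of Theorem 1(b)

Integrating (13) over $z$ gives the density of $\bar{\mathbb P}$ with respect to $\hat{\mathbb P}$ on $\mathcal F_k$:

$$
L_k=\det(I+G_k)^{-1/2}\exp\big(\tfrac12s_k^\top(I+G_k)^{-1}s_k\big).\tag{17}
$$

For $E\in\mathcal F_\tau$ we have $\hat{\mathbb P}(E)-\bar{\mathbb P}(E)\le\hat{\mathbb E}(1-L_\tau)_+$, so it suffices to bound this expectation. Put

$$
m_k=(I+G_k)^{-1}s_k,\qquad H_k=A_k(I+G_k)^{-1}A_k^\top\preceq v_kI_n.
$$

*1) The penalty $\delta_1$.* This is the determinant argument of [13]. We have

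$$
\frac{\det(I+G_{k+1})}{\det(I+G_k)}=\det(I_n+H_k)\le(1+v_k)^n.
$$

Dropping the exponential in (17) gives the required bound:

$$
L_\tau\ge\prod_{k<\tau}\big(1-\delta_1(x_k,u_k)\big)\ge1-\sum_{k<\tau}\delta_1(x_k,u_k).
$$

*2) The penalty $\delta_2$.* We may assume $\hat{\mathbb E}t_\tau<\infty$. Put $\Psi_k=L_k-1-\log L_k\ge0$.

Under $\bar{\mathbb P}$, the conditional law of $e_k$ given $\mathcal F_k$ is $\mathcal N(A_km_k,I_n+H_k)$. Since $L_k$ is a $\hat{\mathbb P}$-martingale,

$$
\begin{aligned}
\hat{\mathbb E}[\Psi_{k+1}\mid\mathcal F_k]-\Psi_k&=\mathrm{KL}\big(\mathcal N(0,I_n)\,\big\|\,\mathcal N(A_km_k,I_n+H_k)\big)\\
&\le\tfrac12v_k|m_k|^2+\tfrac n4v_k^2 .
\end{aligned}\tag{18}
$$

Here we applied $\log(1+a)-a/(1+a)\le a^2/2$ to the eigenvalues of $H_k$. By (17),

$$
|m_k|^2\le s_k^\top(I+G_k)^{-1}s_k=2\log L_k+\log\det(I+G_k)\le2\log L_k+nt_k.\tag{19}
$$

Let $R_k=\Psi_k/t_k$. If $t_k=0$, then $L_k=1$ and we set $R_k=0$. We always have

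$$
\log L_k-R_k\le t_k/2.\tag{20}
$$

This is clear for $L_k\le1$. For $L_k>1$ it follows from $\Psi_k\ge\frac12(\log L_k)^2$.

If $v_k=0$, then $R_{k+1}=R_k$. Otherwise, divide (18) by the $\mathcal F_k$-measurable number $t_{k+1}=t_k+v_k$ and use (19) and (20):

$$
\hat{\mathbb E}[R_{k+1}\mid\mathcal F_k]-R_k\le\frac{v_k}{t_{k+1}}\Big(\log L_k-R_k+\frac n2t_k+\frac n4v_k\Big)\le\frac{n+1}2\,v_k.
$$

Summing up to $\tau$ gives $\hat{\mathbb E}R_\tau\le\frac{n+1}2\hat{\mathbb E}t_\tau$. Finally, $(1-L_\tau)_+^2\le2\Psi_\tau=2R_\tau t_\tau$. By the Cauchy–Schwarz inequality,

$$
\hat{\mathbb E}(1-L_\tau)_+\le\sqrt{2\,\hat{\mathbb E}R_\tau\;\hat{\mathbb E}t_\tau}\le\sqrt{n+1}\;\hat{\mathbb E}t_\tau=\hat{\mathbb E}\sum_{k<\tau}\delta_2(x_k,u_k).\qquad∎
$$
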